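# An Optimal Regret Meta-Theorem for Hierarchical Bayesian Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret meta-theorem of Huggins and Tenenbaum bounds the log-loss regret of a Bayesian generalized linear model whose log-likelihood has bounded curvature. We determine, up to a factor of 8, all regret bounds that any learner can guarantee under this assumption. Every bound attainable in Gaussian regression is attainable, within that factor, for every likelihood of no larger curvature. The covariates may be adversarial, the loss nonconvex, and the comparator class arbitrary. The gain over the original theorem can be exponential: for one class of logistic models our bound is $O(\ln T)$, while every prior on the parameter has regret at least $T\ln 2-3$. When the Gram matrix of the covariates has a known upper bound, we construct an ordinary hierarchical prior that is optimal within a factor of 3. We also find the best possible bound for each fixed prior.

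## 1 Introduction

A prior can be read as a statement of belief or as a budget for regret. On the second reading, it decides how much the learner may lose against each value of the parameter. The meta-theorem of Huggins and Tenenbaum (2015), which extends an argument of Kakade and Ng (2004), computes such a budget. It needs only bounded covariates and a log-likelihood of bounded curvature, and it applies to Student's $t$, hierarchical Gaussian, and spike-and-slab priors.

A modeler often starts from the other end. She has a set of parameters to compete with, such as matrices of small trace norm, and a likelihood, perhaps a heavy-tailed one with nonconvex loss. The meta-theorem evaluates any prior she proposes, but it leaves four questions open.

- **Q1** Is the bound for a given prior the best possible?
- **Q2** Which regret bounds follow from bounded curvature if any learner may be used?
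- **Q3** When can these bounds be attained by a prior on the parameter, and how is that prior built?
- **Q4** How much can be lost by insisting on such a prior?

Earlier work answers these questions for particular classes. For norm balls, see Foster et al. (2018), Shamir (2020), Wu et al. (2022), and Drmota et al. (2026). Takeuchi and Barron (2024) give asymptotically minimax mixtures in fixed dimension. Closest to Q3 is the work of Miyaguchi and Yamanishi (2019), who design a prior for smooth losses that is asymptotically minimax within a factor of two on high-dimensional $\ell_1$ balls.

For general classes, the minimax regret of a given likelihood is the logarithm of a Shtarkov sum (Shtarkov, 1987; Liu et al., 2024). This formula does not say how different likelihoods compare. Comparisons have usually passed through sequential covering numbers (Foster et al., 2018; Bilodeau et al., 2020; Jia et al., 2025), and the resulting bounds are not known to be within a constant of optimal for every class. The contraction inequality of Rakhlin et al. (2015) loses a power of $\ln T$, which Block et al. (2021) remove under a growth condition on the class. Mourtada (2023) characterizes regret up to constants for arbitrary classes, in the Gaussian model with a fixed design.

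Our main result, Theorem 2.3, answers Q2 up to a factor of 8 for every class and for adversarial covariates. The learner is a hierarchical model whose latent variables are generated as the covariates arrive. Theorem 2.2 answers Q1 exactly. Theorem 2.5 answers Q3 in two broad cases and leads to a risk bound. Theorem 4.2 shows that the loss in Q4 can be exponential. The proofs, and credit for the tools they use, are in the appendices.

## 2 Bayesian Online Learning

In round $t=1,\dots,T$ the learner sees $x_t\in\mathcal X\subseteq\mathbb R^n$, announces a density $\hat p_t$, and then sees the label $y_t$. The comparators form a generalized linear model (GLM) $p(y\mid\theta\cdot x)$ with $\theta\in\Theta=\mathbb R^n$. The regret on $Z=((x_t,y_t))_{t\le T}$ is
$$\mathcal R(Z,\theta)=\sum_{t=1}^T\ln\frac{p(y_t\mid\theta\cdot x_t)}{\hat p_t(y_t)}.$$
The *Bayesian learner with prior $P_0$* announces its posterior predictive density. Write $f_y(z)=-\ln p(y\mid z)$. The assumptions of Huggins and Tenenbaum are
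$$|f_y''(z)|\le c\quad\text{for all }y,z,\tag{A1}$$
$$\mathcal X=\{x:\|x\|\le1\}.\tag{A2}$$
Here $\|\cdot\|$ is the Euclidean norm on vectors and the spectral norm on matrices. We use (A2) only where it is stated. The *Gaussian likelihood* is $\mathcal N(y\mid z,1/c)$, which satisfies (A1).

Recall the Gibbs variational inequality
$$-\ln\mathbb E_Pe^{-F}\le\mathbb E_QF+\mathrm{KL}(Q\|P).\tag{1}$$
Suppose $\mathbb E_Q[\theta\cdot x_t]=\theta^*\cdot x_t$ for every $t$. Applying (1) to the cumulative loss and expanding each $f_{y_t}$ to second order shows that the Bayesian learner satisfies
$$\mathcal R(Z,\theta^*)\le\frac c2\sum_t\mathbb E_Q\big(x_t\cdot(\theta-\theta^*)\big)^2+\mathrm{KL}(Q\|P_0).\tag{2}$$
This gives the theorem we set out to improve.

**Theorem 2.1 (Huggins and Tenenbaum, 2015).** *Under (A1) and (A2), the Bayesian learner satisfies*
$$\mathcal R(Z,\theta^*)\le M_T(\theta^*;P_0):=\inf_Q\Big\{\frac{Tc}2\|\mathrm{Var}_Q[\theta]\|+\mathrm{KL}(Q\|P_0)\Big\},$$
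*where $Q$ ranges over distributions with mean $\theta^*$ and finite second moments.*

We first determine how far this bound can be lowered without changing the learner. Let $\pi_{\mathcal V}$ denote orthogonal projection onto a subspace $\mathcal V$, acting on points and on distributions.

**Theorem 2.2 (Exact regret of a prior).** *Assume (A1) and (A2). For every $P_0$ and $\theta^*$, the Bayesian learner satisfies*
$$\sup_Z\mathcal R(Z,\theta^*)\le\sup_{\dim\mathcal V=\min(n,T)}M_T(\pi_{\mathcal V}\theta^*;\pi_{\mathcal V}P_0)\le M_T(\theta^*;P_0).$$
*For the Gaussian likelihood the first inequality is an equality.*

Kakade and Ng (2004) gave a matching lower bound for the Gaussian prior. Theorem 2.2 covers all priors, so any further improvement under (A1) and (A2) must come from a different learner.

Like Huggins and Tenenbaum, we seek bounds of the form $B(\theta)+C(T)$. A *penalty* is any function $B:\Theta\to[0,\infty]$ that is finite somewhere. To compete with a set, take its *indicator*, which is $0$ on the set and $\infty$ elsewhere. Let $g_1,\dots,g_T$ be independent standard normal variables, put $z_t=\sqrt c\,\theta\cdot x_t$, and define
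$$C_T(B)=\ln\,\sup_{x_1}\mathbb E_{g_1}\cdots\sup_{x_T}\mathbb E_{g_T}\sup_\theta\exp\Big\{\sum_t\Big(g_t\cdot z_t-\frac{\|z_t\|^2}2\Big)-B(\theta)\Big\}.\tag{3}$$
The suprema over $x_t$ range over $\mathcal X$. This is a penalized Gaussian version of the contextual Shtarkov sum of Liu et al. (2024). It depends on the likelihood only through $c$.

**Theorem 2.3 (Optimal regret meta-theorem).** *Let $\mathcal X$ be any nonempty set of covariates and $B$ any penalty.*

*(a) If $C_T(B)<\infty$, then for every likelihood satisfying (A1) there is a learner such that, for all $Z$ and $\theta$,*
$$\mathcal R(Z,\theta)\le8\,\big(B(\theta)+C_T(B)\big).$$

*(b) If for every likelihood satisfying (A1), or just for the Gaussian one, some learner guarantees $\mathcal R(Z,\theta)\le B(\theta)+C$ for all $Z$ and $\theta$, then $C\ge C_T(B)$.*

Part (b) is Shtarkov's argument, and part (a) is our main result. Together they say that no theorem based on (A1) can improve on (a) by more than a factor of 8, at any $\theta$.

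To apply the theorem one need not evaluate (3), since by (b) any guarantee for Gaussian regression bounds it. For example, $B=M_T(\cdot\,;P_0)$ has $C_T(B)\le0$ under (A2). Thus (a) recovers every instance of Theorem 2.1 up to the factor 8. An equal mixture of our learner and a Bayesian one attains the smaller of their two bounds plus $\ln2$.

The learner in (a) is the posterior predictive of a two-level model built from the optimal Gaussian learner. The first level generates latent Gaussian labels and uses them to locate $z_t$ roughly. The second level tilts the likelihood around that location, treating the gradient of the loss as another Gaussian label. The tilt pays for the linear part of the loss, and the first level pays for the quadratic remainder.

### 2.1 Beyond GLMs

Linearity plays no part in the argument. Let $\Theta$ and $\mathcal X$ be arbitrary nonempty sets, and let the comparators be $p(y\mid h_\theta(x))$ for arbitrary maps $h_\theta:\mathcal X\to\mathbb R^k$. Assume that the Hessian satisfies
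$$\|f_y''(z)\|\le c\quad\text{for all }y\text{ and all }z\in\mathbb R^k.\tag{A1$'$}$$
Define $C_T(B)$ by (3) with $z_t=\sqrt c\,h_\theta(x_t)$ and $g_t\sim\mathcal N(0,I_k)$. The Gaussian likelihood is now $\mathcal N(z,I_k/c)$.

**Theorem 2.4 (Generalized optimal meta-theorem).** *Both parts of Theorem 2.3 hold in this setting, with (A1′) in place of (A1) and the same constant 8.*

This covers multi-class logistic regression over any class of score functions, as well as the other non-GLM likelihoods of Huggins and Tenenbaum. The constant is independent of $k$, and the scores need not be bounded.

### 2.2 Optimal Priors

We return to GLMs. In two important cases an ordinary prior on $\theta$ is enough. For a positive semidefinite matrix $\Gamma$, put
$$C_\Gamma(B)=\ln\mathbb E_{g\sim\mathcal N(0,I_n)}\sup_\theta\exp\Big\{\sqrt c\,g\cdot\Gamma^{1/2}\theta-\frac c2\theta^\top\Gamma\theta-B(\theta)\Big\}.$$
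This is (3) with the covariates frozen at a design with Gram matrix $\Gamma$. By the proof of Theorem 2.3(b), no learner for the Gaussian likelihood guarantees $B+C$ with $C<C_\Gamma(B)$ on that design, even if it knows the design in advance.

**Theorem 2.5 (Optimal priors).** *Let $B$ be any penalty.*

*(a) If $C_\Gamma(B)<\infty$, there is a prior whose Bayesian learner satisfies*
$$\mathcal R(Z,\theta)\le3\,\big(B(\theta)+C_\Gamma(B)\big)$$
*for all $\theta$ and all $Z$ with $\sum_tx_tx_t^\top\preceq\Gamma$.*

*(b) If (A2) holds, $T\ge n$, and $C_T(B)<\infty$, there is a prior whose Bayesian learner satisfies, for all $Z$ and $\theta$,*
$$\mathcal R(Z,\theta)\le B(\theta)+C_T(B)+\frac n2\ln2.$$

*In each case a single prior serves every likelihood satisfying (A1).*

The prior in (a) is an explicit hierarchy. It draws a random precision, simulates Gaussian observations of increasing accuracy up to that precision, and returns an affine combination of the resulting penalized least squares estimates. It may put mass outside $\{B<\infty\}$.

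## 3 Risk Bounds

The distributions $Q$ behind Theorem 2.5(a) do not depend on the data. In the batch setting, the Gram condition is therefore needed only in expectation.

Let the examples be i.i.d., and let $\mathcal L(\cdot)$ denote expected log-loss on a new example. Let $\bar p$ be the average of the posterior predictive densities based on the first $0,1,\dots,T-1$ examples.

**Theorem 3.1 (Excess risk).** *Assume (A1), $\sup_{y,z}p(y\mid z)<\infty$, and $\mathbb E[xx^\top]\preceq\Sigma$. Use the prior of Theorem 2.5(a) with $\Gamma=T\Sigma$. Then, for every $\theta$ with $\mathcal L(\theta)<\infty$,*
$$\mathbb E\,\mathcal L(\bar p)-\mathcal L(\theta)\le\frac3T\big(B(\theta)+C_{T\Sigma}(B)\big).$$
*If $B$ is the indicator of a compact set $K$ and $\theta\in K$, the right side is at most*
$$3\sqrt{c/T}\;\mathbb E\sup_{\theta'\in K}g\cdot\Sigma^{1/2}\theta'.$$

The model may be misspecified and the loss unbounded and nonconvex. The covariates need only two moments, yet the bound is a Gaussian width.

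## 4 Applications

### 4.1 Hierarchical Learners for Non-Euclidean Geometry

With a Gaussian prior, Theorem 2.1 gives the dimension-free bound $\|\theta\|^2/(2\sigma^2)+Tc\sigma^2/2$. Theorem 2.3 extends this to every norm.

**Theorem 4.1 (Strongly convex penalties).** *Let $\Psi:\mathbb R^n\to[0,\infty]$ be proper, closed, and 1-strongly convex with respect to some norm. Let $\mathcal X$ be the unit ball of the dual norm. For every $\eta>0$ and every likelihood satisfying (A1), some learner has*
$$\mathcal R(Z,\theta)\le\frac{8\Psi(\theta)}\eta+4T\ln(1+\eta c)\quad\text{for all }Z,\theta.$$

For example, let $\theta$ range over positive semidefinite $d\times d$ matrices of unit trace, with $d\ge2$, and let the covariates be symmetric matrices of spectral norm at most 1. The function $\Psi(\theta)=\ln d+\mathrm{tr}(\theta\ln\theta)$ lies in $[0,\ln d]$. It is 1-strongly convex in trace norm by the quantum Pinsker inequality. Tuning $\eta$ gives regret at most $8\sqrt{2cT\ln d}$.

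For convex Lipschitz losses, mirror descent gives bounds of this order. Theorem 4.1 needs neither property. It applies, for instance, to regression with Student's $t$ noise of unit scale and $\nu$ degrees of freedom, where $c=(\nu+1)/\nu$. For this nonconvex loss, the general contraction inequality of Rakhlin et al. (2015) would cost a power of $\ln T$.

### 4.2 A Class on Which Every Prior Fails

We now answer Q4 under exactly the assumptions of Theorem 2.1.

**Theorem 4.2 (Exponential separation).** *Assume (A2), and take the logistic likelihood $p(y\mid z)=1/(1+e^{-yz})$, $y=\pm1$, with $c=1/4$. For every $T\ge2$ there are $n=O(T^{13})$ and a finite set $\Theta_0\subset\mathbb R^n$ with the following properties.*

*(a) The indicator $B$ of $\Theta_0$ has $C_T(B)\le14\ln T+4$.*

*(b) For every prior on $\mathbb R^n$ there are $\theta\in\Theta_0$ and $Z$ for which the Bayesian learner has $\mathcal R(Z,\theta)\ge T\ln2-3$.*

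Theorem 2.3 thus gives regret $O(\ln T)$ on $\Theta_0$. No choice of $P_0$ and $Q$ in Theorem 2.1 gives a bound below $T\ln2-3$ on this class, although tossing a fair coin already guarantees $T\ln2$. The same holds for any other analysis of a prior on $\theta$.

## 5 Conclusion

Under bounded curvature, Gaussian regression is the hardest prediction problem up to a factor of 8, for every comparator class and every set of covariates. Priors on the parameter are nearly optimal when the Gram matrix is controlled or the dimension is small. Otherwise they can fail completely, and a hierarchy that unfolds with the covariates repairs the failure.

The optimality we prove concerns bounds valid for all likelihoods satisfying (A1), and a particular likelihood may be easier. Our learners use the horizon $T$ or the matrix $\Gamma$, and we do not claim that they are computationally efficient. We do not know the best constants in place of 8 and 3.

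## Appendix A. Gaussian Lemmas

Throughout, $\phi$ is the standard normal density and $g$ is a standard normal vector of the relevant dimension.

### A.1 From a Regret Bound to a Prior

**Lemma A.1.** *Let $\rho:\mathbb R^d\to(-\infty,\infty]$ be finite somewhere, and suppose that*
$$q(a)=\sup_\mu e^{-\rho(\mu)}\phi(a-\mu)$$
*has integral at most 1. Then there is a distribution $P$ on the linear span of $\{\rho<\infty\}$ with the following property. For each $\mu$ with $\rho(\mu)<\infty$, some distribution $Q$ with mean $\mu$ satisfies*
$$\tfrac12\mathbb E_{W\sim Q}\|W-\mu\|^2+\mathrm{KL}(Q\|P)\le3\rho(\mu).$$

The proof uses three known ideas. The observation process is that of stochastic localization (Eldan, 2013). Step 2 is a penalized form of the area identity of Pathak and Zhivotovskiy (2026) and Zadik (2026). The removal of bias by random truncation follows Rhee and Glynn (2015).

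*Proof.* The hypothesis implies $\rho\ge0$. Replacing $\rho$ by its lower semicontinuous envelope changes neither $q$ nor the span, so assume $\rho$ is lower semicontinuous. Put $\bar q=q/\int q\ge q$.

**Step 1: construction.** For $u\ge1$, let $\hat\mu_u(a)$ be the lexicographically smallest minimizer of
$$\mu'\mapsto\frac u2\|a-\mu'\|^2+\rho(\mu').$$
The sets of minimizers are nonempty and compact and have closed graph, so this is a Borel function of $(u,a)$. For any fixed $\mu_0$ with $\rho(\mu_0)<\infty$,
$$\|\hat\mu_u(a)-a\|^2\le\|a-\mu_0\|^2+2\rho(\mu_0).$$
Hence $\hat\mu_u$ has linear growth, uniformly in $u$.

For a continuous path $(Y_s)_{s\ge1}$, put $H_s=\hat\mu_{\sqrt s}(Y_s/s)$. Let $U\ge1$ be independent of the path, with density $u^{-2}$, and set
$$W=UH_{U^2}-\int_1^UH_{u^2}\,du.$$
This vector lies in the required span. With $\beta$ a standard Brownian motion, consider two laws for the path:

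- under $\mathbb Q$, $Y_s=s\mu+\beta_s$;
- under $\mathbb P$, $Y_1\sim\bar q$ and $dY_s=H_s\,ds+d\beta_s$.

We define $\mathbb P$ by its Girsanov density on each bounded interval. This density is a martingale because the drift is Borel with linear growth (Karatzas and Shreve, 1991, Corollary 3.5.16 and Proposition 5.3.6). Let $Q$ and $P$ be the corresponding laws of $W$. The law $P$ does not depend on $\mu$.

Write
$$e_u=H_{u^2}-\mu,\qquad A=\int_1^\infty\mathbb E_{\mathbb Q}\|e_u\|^2du,\qquad D=\mathrm{KL}(\mathcal N(\mu,I)\|\bar q).$$

**Step 2: the integrated error.** For fixed $g$, let
$$F(u)=\max_{\mu'}\Big\{g\cdot(\mu'-\mu)-\frac u2\|\mu'-\mu\|^2-\rho(\mu')+\rho(\mu)\Big\}.$$
This function is finite, convex, and nonnegative on $(0,\infty)$. For $u\ge1$ the maximum is attained at $\hat\mu_u(\mu+g/u)$. Thus $-\frac12\|\hat\mu_u(\mu+g/u)-\mu\|^2$ is a subgradient of $F$ at $u$, and
$$\frac12\int_1^\infty\|\hat\mu_u(\mu+g/u)-\mu\|^2du\le F(1)=\rho(\mu)+\ln\frac{q(\mu+g)}{\phi(g)}.$$
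Under $\mathbb Q$, $Y_{u^2}/u^2$ has the law of $\mu+g/u$. Taking expectations gives
$$A/2\le\rho(\mu)-D.\tag{4}$$

**Step 3: the divergence.** By Girsanov's formula, the divergence of $\mathbb Q$ from $\mathbb P$ on $[1,S]$ is $D+\frac12\int_1^S\mathbb E_{\mathbb Q}\|H_s-\mu\|^2ds$. The vector $W$ is a function of $U$ and the path on $[1,U^2]$, and $\Pr(U^2>s)=s^{-1/2}$. Data processing and the substitution $s=u^2$ give
$$\mathrm{KL}(Q\|P)\le D+\frac12\int_1^\infty s^{-1/2}\,\mathbb E_{\mathbb Q}\|H_s-\mu\|^2ds=D+A.\tag{5}$$

**Step 4: mean and variance.** By (4), $\mathbb Q$-almost every path has $\int_1^\infty\|e_u\|^2du<\infty$. Fix such a path and put $\bar e_u=u^{-1}\int_1^ue_v\,dv$. Then $W-\mu=U(e_U-\bar e_U)$. Also $\bar e_1=0$, and $\bar e_u\to0$ as $u\to\infty$ by the Cauchy–Schwarz inequality. For almost every $u$,
$$\frac{d\bar e_u}{du}=\frac{e_u-\bar e_u}u,\qquad\|e_u-\bar e_u\|^2=\|e_u\|^2-\frac d{du}\big(u\|\bar e_u\|^2\big).$$
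Averaging over $U$ therefore gives
$$\mathbb E_U\|W-\mu\|^2=\int_1^\infty\|e_u-\bar e_u\|^2du\le\int_1^\infty\|e_u\|^2du,\qquad\mathbb E_U[W-\mu]=\int_1^\infty\frac{d\bar e_u}{du}\,du=0.$$
So $Q$ has mean $\mu$ and $\mathbb E_Q\|W-\mu\|^2\le A$. By (4) and (5), the quantity in the lemma is at most $D+\frac32A\le3\rho(\mu)-2D\le3\rho(\mu)$. ∎

### A.2 Subgaussian Labels

The next lemma is a form of Talagrand's subgaussian comparison theorem. For the convex-order version and its constant, see van Handel (2025), Song and Talagrand (2026), and *Information, Estimation and the Sub-Gaussian Comparison Theorem* (arXiv:2612.31552). We claim no novelty for the lemma. It follows quickly from Lemma A.1.

**Lemma A.2.** *Let $\psi:\mathbb R^k\to\mathbb R$ be convex with $\mathbb Ee^{\psi(g)}\le1$. If a random vector $\xi$ satisfies $\mathbb Ee^{w\cdot\xi}\le e^{\|w\|^2/2}$ for all $w$, then $\mathbb Ee^{3\psi(\xi/3)}\le1$.*

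*Proof.* Let $\psi^*$ be the convex conjugate, and put $\rho(w)=\psi^*(w)-\|w\|^2/2$. Then $\sup_we^{-\rho(w)}\phi(a-w)=\phi(a)e^{\psi(a)}$, so Lemma A.1 provides a distribution $P$. For every $v$, and every $w$ with $\rho(w)<\infty$, inequality (1) gives
$$\ln\mathbb E_Pe^{v\cdot W-\|W\|^2/2}\ge v\cdot w-\tfrac12\|w\|^2-3\rho(w)\ge v\cdot w-3\psi^*(w).$$
The supremum of the right side over $w$ is $3\psi(v/3)$. Hence $\mathbb Ee^{3\psi(\xi/3)}\le\mathbb E_P\mathbb E_\xi e^{\xi\cdot W-\|W\|^2/2}\le1$. ∎

### A.3 From a Density to a Point Estimate

For a probability density $q$ on $\mathbb R^k$ and $r>0$, let $q^{(r)}=q*\mathcal N(0,rI)$. Define
$$m(q;a,r,g)=a'+(1+r)\nabla\ln q^{(r)}(a'),\qquad a'=a+\sqrt r\,g.$$
The following is a consequence of the de Bruijn identity for relative entropy (see Verdú, 2010).

**Lemma A.3.** *Let $a\sim\mathcal N(z,I)$, $g$, and $r$ be independent, where $r$ has density $(1+r)^{-2}$ on $(0,\infty)$. Then*
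$$\tfrac12\mathbb E\|m(q;a,r,g)-z\|^2\le\mathrm{KL}(\mathcal N(z,I)\|q).$$

*Proof.* Put $\ell_r=\ln q^{(r)}$. Locally uniformly in $r>0$, we have $|\ell_r(v)|=O(1+\|v\|^2)$. If $X\sim q$, Jensen's inequality applied to $\exp(\|v-X\|^2/(4r))$ gives
$$\mathbb E\big[\|v-X\|^2\mid X+\sqrt r\,g=v\big]\le4r\ln\frac{(2\pi r)^{-k/2}}{q^{(r)}(v)}.$$
This conditional moment controls the first two derivatives of $\ell_r$. They therefore grow at most polynomially, which justifies the differentiation and integration by parts below.

For fixed $r$ we have $a'\sim\mathcal N(z,(1+r)I)$. Let
$$D(r)=\mathrm{KL}\big(\mathcal N(z,(1+r)I)\,\|\,q^{(r)}\big)=-\tfrac k2\ln\big(2\pi e(1+r)\big)-\mathbb E\ell_r(a').$$
The heat equation gives $\partial_r\ell_r=\frac12\Delta\ell_r+\frac12\|\nabla\ell_r\|^2$. Integration by parts gives $\mathbb E\Delta\ell_r(a')=\mathbb E[\nabla\ell_r(a')\cdot(a'-z)]/(1+r)$. Thus
$$-D'(r)=\frac k{2(1+r)}+\mathbb E\Delta\ell_r(a')+\frac12\mathbb E\|\nabla\ell_r(a')\|^2=\frac{\mathbb E\big[\|m-z\|^2\mid r\big]}{2(1+r)^2}.$$
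Integrate over $r$, and use $0\le D(r)\le\mathrm{KL}(\mathcal N(z,I)\|q)$, which holds by data processing. ∎

## Appendix B. Proof of Theorems 2.3 and 2.4

It suffices to prove Theorem 2.4. Replace $h_\theta$ by $\sqrt c\,h_\theta$ and $p(y\mid z)$ by $p(y\mid z/\sqrt c)$, and rescale Gaussian labels by $\sqrt c$. We may then assume $c=1$. Write $z_t=h_\theta(x_t)$.

### B.1 The Gaussian Learner

For $b_1,\dots,b_T\in\mathbb R^k$, define by backward recursion
$$V_T=\sup_\theta e^{-B(\theta)}\prod_t\frac{\phi(b_t-z_t)}{\phi(b_t)},\qquad\bar V_t=\int V_t\,\phi(b_t)\,db_t,\qquad V_{t-1}=\sup_{x_t}\bar V_t.$$
Here $V_t$ is a function of $(x_{\le t},b_{\le t})$, and $V_0=e^{C_T(B)}$.

Each of these functions is positive, and is lower semicontinuous and log-convex in the $b$ variables. This holds for $V_T$, which is a supremum of exponentials of affine functions. It is preserved by suprema, and by integration through Fatou's lemma and Hölder's inequality.

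Suppose a learner for the Gaussian likelihood has regret at most $B+C$. Then $V_T\le e^C\prod_t\hat p_t(b_t)/\phi(b_t)$. Backward induction gives $V_t\le e^C\prod_{s\le t}\hat p_s(b_s)/\phi(b_s)$, so $V_0\le e^C$. This proves part (b).

Now assume $V_0<\infty$. If $V_{t-1}$ is finite everywhere, then $V_t$ is finite for almost every $b_t$, and hence for every $b_t$ by convexity. So all $V_t$ and $\bar V_t$ are finite, and are therefore continuous in the $b$ variables. Define the probability densities
$$q_t(b_t\mid b_{<t})=\phi(b_t)\,V_t/\bar V_t,$$
suppressing their dependence on $x_{\le t}$. The function $\ln(q_t/\phi)$ is convex in $b_t$.

Put $\rho(\theta)=B(\theta)+C_T(B)$. Since $\bar V_t\le V_{t-1}$, we have $\prod_tq_t/\phi\ge V_T/V_0$. Therefore
$$\sum_t\ln\frac{\phi(b_t-z_t)}{q_t(b_t\mid b_{<t})}\le\rho(\theta)\quad\text{for all }x_{\le T},\ b_{\le T},\ \theta.\tag{6}$$

### B.2 The Hierarchical Model

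**First level.** In round $t$, draw a latent label $a_t\sim q_t(\cdot\mid a_{<t})$ and independent variables $r_t,g_t$ as in Lemma A.3. Put
$$m_t=m\big(q_t(\cdot\mid a_{<t});a_t,r_t,g_t\big).$$
Let $\Pi$ be the law of all these latent variables, given the covariates.

**Second level.** Put $\xi_t(y)=-\nabla f_y(m_t)$. Once $y_t$ is observed, set $b_t=m_t+\xi_t(y_t)/3$. Define
$$\tilde p_t(y)=p(y\mid m_t)\left[\frac{q_t\big(m_t+\xi_t(y)/3\mid b_{<t}\big)}{\phi\big(\xi_t(y)/3\big)}\right]^3.$$

We claim that $\tilde p_t$ has total mass at most 1. By (A1′), for all $w$,
$$\big|\ln p(y\mid m_t+w)-\ln p(y\mid m_t)-\xi_t(y)\cdot w\big|\le\tfrac12\|w\|^2.\tag{7}$$
Integrating the resulting lower bound on $p(y\mid m_t+w)$ shows that $\mathbb Ee^{w\cdot\xi_t(y)}\le e^{\|w\|^2/2}$ when $y\sim p(\cdot\mid m_t)$. The function
$$\psi(v)=\ln\frac{q_t(m_t+v\mid b_{<t})}{\phi(v)}$$
differs from $\ln(q_t/\phi)(m_t+v)$ by an affine function, so it is convex. It also satisfies $\mathbb Ee^{\psi(g)}=1$. The mass of $\tilde p_t$ is $\mathbb Ee^{3\psi(\xi_t(y)/3)}$, and Lemma A.2 proves the claim.

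Given the latent variables and the past labels, let the model draw $y_t$ from $\tilde p_t$ normalized to mass 1. Our learner is the posterior predictive of this model. It is an online learner, because the first $t$ rounds of the model involve only $x_{\le t}$. By the chain rule and the claim,
$$\prod_t\hat p_t(y_t)\ge\mathbb E_\Pi\prod_t\tilde p_t(y_t).\tag{8}$$

### B.3 The Regret Bound

Fix $Z$, and fix $\theta$ with $B(\theta)<\infty$. Write $d_t=z_t-m_t$ and $\xi_t=\xi_t(y_t)$. Since $b_t-z_t=\xi_t/3-d_t$,
$$3\ln\frac{\phi(b_t-z_t)}{\phi(\xi_t/3)}=\xi_t\cdot d_t-\frac32\|d_t\|^2.$$
Combining this with (7) gives
$$\ln\frac{p(y_t\mid z_t)}{\tilde p_t(y_t)}\le\xi_t\cdot d_t+\frac12\|d_t\|^2-3\ln\frac{q_t(b_t\mid b_{<t})}{\phi(\xi_t/3)}=3\ln\frac{\phi(b_t-z_t)}{q_t(b_t\mid b_{<t})}+2\|d_t\|^2.$$
Sum over $t$ and apply (6), which holds for every value of the latent variables. With (8), this yields
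$$\mathcal R(Z,\theta)\le3\rho(\theta)-\ln\mathbb E_\Pi\exp\Big(-2\sum_t\|d_t\|^2\Big).\tag{9}$$

Let $Q$ be the law under which all latent variables are independent, $a_t\sim\mathcal N(z_t,I)$, and $r_t,g_t$ keep their distributions. The chain rule, and (6) applied to $a_{\le T}$, give
$$\kappa:=\mathrm{KL}(Q\|\Pi)=\sum_t\mathbb E_Q\,\mathrm{KL}\big(\mathcal N(z_t,I)\,\|\,q_t(\cdot\mid a_{<t})\big)\le\rho(\theta).$$
Applying Lemma A.3 conditionally on $a_{<t}$ and summing gives $\frac12\sum_t\mathbb E_Q\|d_t\|^2\le\kappa$. By (1) and (9),
$$\mathcal R(Z,\theta)\le3\rho(\theta)+4\kappa+\kappa\le8\rho(\theta).\qquad∎$$

## Appendix C. Proof of Theorem 2.2

Any $T$ covariates lie in a subspace $\mathcal V$ of dimension $\min(n,T)$. The regret then depends only on $\pi_{\mathcal V}P_0$ and $\pi_{\mathcal V}\theta^*$, so Theorem 2.1 in $\mathcal V$ gives the first inequality. Projection increases neither the divergence nor the norm of the covariance, which gives the second.

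For equality, restrict the covariates to a given $\mathcal V$. It is then enough to show $\sup_Z\mathcal R\ge M_T$ when $n\le T$. By translating the prior and the labels, take $\theta^*=0$.

Let $G\succ0$ have trace $T$. By the Schur–Horn theorem, some positive semidefinite $T\times T$ matrix has unit diagonal and the same nonzero eigenvalues as $G$. Hence there are unit vectors with $\sum_tx_tx_t^\top=G$. As the labels vary, $b=c\sum_ty_tx_t$ ranges over $\mathbb R^n$, and
$$\mathcal R(Z,0)=-\ln\mathbb E_{P_0}e^{b\cdot\theta-\frac c2\theta^\top G\theta}.$$

Let $\tilde P\propto e^{-\frac c2\theta^\top G\theta}P_0$. For any distribution $\tilde P$ with all exponential moments, Donsker and Varadhan (1976, Theorem 5.2) give
$$\sup_b\big\{-\ln\mathbb E_{\tilde P}e^{b\cdot\theta}\big\}=\inf\big\{\mathrm{KL}(Q\|\tilde P):\mathbb E_Q\theta=0\big\}.$$
Our $\tilde P$ integrates $e^{\delta\|\theta\|^2}$ for some $\delta>0$, so finite divergence from it forces finite second moments. Let $\mathcal Q$ be the convex set of centered distributions with finite second moments and $\mathrm{KL}(Q\|P_0)<\infty$. We obtain
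$$\sup_{y_{\le T}}\mathcal R(Z,0)=\inf_{Q\in\mathcal Q}\Big\{\frac c2\mathrm{tr}\big(G\,\mathrm{Var}_Q[\theta]\big)+\mathrm{KL}(Q\|P_0)\Big\}.$$

If $\mathcal Q$ is empty, this is infinite and we are done. Otherwise fix $0<\varepsilon<T/n$, and maximize over the compact convex set $\{G\succeq\varepsilon I:\mathrm{tr}\,G=T\}$. The expression in braces is finite, continuous and affine in $G$, and convex in $Q$. The minimax theorem of Fan (1953) therefore allows the maximum and infimum to be exchanged.

The maximum of $\mathrm{tr}(G\,\mathrm{Var}_Q[\theta])$ is at least $(T-n\varepsilon)\|\mathrm{Var}_Q[\theta]\|$. Hence $\sup_Z\mathcal R\ge(1-n\varepsilon/T)M_T$. Let $\varepsilon\to0$. ∎

## Appendix D. More on Optimal Priors

### D.1 Proof of Theorem 2.5

**(a)** Put $J=\sqrt c\,\Gamma^{1/2}$, with pseudoinverse $J^+$, and
$$\rho(\mu)=C_\Gamma(B)+\inf\{B(\theta):J\theta=\mu\}.$$
By the definition of $C_\Gamma(B)$, Lemma A.1 applies. It gives a distribution $P$ on the range of $J$. Let $P_0$ be the law of $J^+W$ for $W\sim P$.

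Given $\theta^*$ with $B(\theta^*)<\infty$, take the distribution $Q$ of the lemma for $\mu=J\theta^*$. Let $\theta=J^+W$ with $W\sim Q$. Then
$$\mathbb E[\theta\cdot x]=\theta^*\cdot x\ \text{ for all }x\in\mathrm{range}(\Gamma),\qquad c\,(\theta-\theta^*)^\top\Gamma(\theta-\theta^*)=\|W-\mu\|^2.\tag{10}$$
The Gram condition places every $x_t$ in the range of $\Gamma$. By (2) and (10), the regret is at most
$$\tfrac12\mathbb E_Q\|W-\mu\|^2+\mathrm{KL}(Q\|P)\le3\rho(\mu)\le3\big(B(\theta^*)+C_\Gamma(B)\big).$$

**(b)** As in Appendix C, some design of unit vectors has Gram matrix $\Gamma=(T/n)I$. Hence $C_\Gamma(B)\le C_T(B)$. With $v=n/(cT)$, this says that
$$w\mapsto\sup_\theta e^{-B(\theta)-C_T(B)}\,\mathcal N(w\mid\theta,vI)$$
has integral at most 1. Let $P_0$ be its normalization, and take $Q=\mathcal N(\theta^*,\frac v2I)$. Then
$$\mathrm{KL}(Q\|P_0)\le B(\theta^*)+C_T(B)+\mathrm{KL}\big(Q\,\|\,\mathcal N(\theta^*,vI)\big)=B(\theta^*)+C_T(B)+\frac n2\ln2-\frac n4.$$
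The variance term in Theorem 2.1 is $Tcv/4=n/4$. ∎

### D.2 Proof of Theorem 3.1

The covariates lie in the range of $\Sigma$ almost surely, so (2) holds with the distribution used in (10). That distribution does not depend on the data, and $\mathbb E\sum_tx_tx_t^\top\preceq T\Sigma$. Taking expectations in (2) gives
$$\mathbb E\,\mathcal R(Z,\theta)\le3\big(B(\theta)+C_{T\Sigma}(B)\big).$$
All losses are bounded below, so their expectations are well defined. Independence and Jensen's inequality give $\mathbb E\mathcal L(\bar p)-\mathcal L(\theta)\le\mathbb E\,\mathcal R(Z,\theta)/T$.

For the last claim, apply to $K'=\sqrt{cT}\,\Sigma^{1/2}K$ the following inequality, valid for compact $K'$ (Vitale, 1996):
$$\ln\mathbb E\sup_{\mu\in K'}e^{g\cdot\mu-\|\mu\|^2/2}\le\mathbb E\sup_{\mu\in K'}g\cdot\mu.\qquad∎$$

## Appendix E. More on the Applications

### E.1 Proof of Theorem 4.1

Put $B=\Psi/\eta$ and $\tau=\eta c$. By Theorem 2.3, it suffices to give a Gaussian learner with regret at most $B(\theta)+\frac T2\ln(1+\tau)$. We adapt the filter of Kivinen et al. (2006).

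Work with rescaled labels $b_t$ and covariates $\tilde x_t=\sqrt c\,x_t$, so that $z_t=\theta\cdot\tilde x_t$. Start from $S_0=0$. In round $t$, predict $\mathcal N(\hat z_t,1+\tau)$ and then update, where
$$\hat z_t=\nabla B^*(S_{t-1})\cdot\tilde x_t,\qquad\alpha_t=\frac{b_t-\hat z_t}{1+\tau},\qquad S_t=S_{t-1}+\alpha_t\tilde x_t.$$
Since $-\frac12(b_t-z_t)^2\le\frac12\alpha_t^2-\alpha_t(b_t-z_t)$, the regret in round $t$ is at most
$$\tfrac12\ln(1+\tau)+\alpha_t(z_t-\hat z_t)-\tfrac\tau2\alpha_t^2.$$

The conjugate $B^*$ is $\eta$-smooth in the dual norm, so
$$B^*(S_t)\le B^*(S_{t-1})+\alpha_t\hat z_t+\tfrac\tau2\alpha_t^2.$$
Also $B^*(0)\le0$, and $\sum_t\alpha_tz_t=\theta\cdot S_T\le B(\theta)+B^*(S_T)$. Summing over $t$ proves the claim. ∎

### E.2 Proof of Theorem 4.2

Feldman and Xiao (2015) used lines over a finite field to separate mistake bounds from randomized representations of a Boolean class. We attach random signs to the lines and embed them in a GLM.

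**Construction.** Choose a prime $N\in[T2^T,T2^{T+1}]$. The *points* are the elements of $\mathcal I=\{1,\dots,T\}\times\mathbb F_N$. The $N^2$ *lines* are the sets $\{(t,a+bt):1\le t\le T\}$ with $a,b\in\mathbb F_N$. Two distinct points lie on at most one line.

Give each line $\ell$ independent uniform signs $\sigma_\ell:\ell\to\{\pm1\}$. For a fixed $F:\mathcal I\to\{\pm1\}$, the number of lines with $F|_\ell=\sigma_\ell$ is binomial with mean $\lambda=N^22^{-T}\ge TN$. By the Chernoff bound, it reaches $6\lambda$ with probability at most $(e/6)^{6\lambda}\le2^{-6TN}$. There are $2^{TN}$ functions $F$, so we can fix the signs such that
$$\#\{\ell:F|_\ell=\sigma_\ell\}\le6N^22^{-T}\quad\text{for every }F.\tag{11}$$

Put $\varepsilon=T^{-3}$. Choose unit vectors $(u_i)_{i\in\mathcal I}$ in $\mathbb R^n$ with $|u_i\cdot u_j|\le\varepsilon^2/2$ for $i\ne j$. By Hoeffding's inequality, normalized random sign vectors achieve this with $n=O(\varepsilon^{-4}\ln|\mathcal I|)=O(T^{13})$. Let $\Theta_0$ consist of the vectors
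$$\theta_\ell=T\sum_{i\in\ell}\sigma_\ell(i)\,u_i.$$

**Part (b).** Let $Z_\ell$ list the $T$ examples $(u_i,\sigma_\ell(i))$, $i\in\ell$. The margin of $\theta_\ell$ on each is at least $T-1$, so its total loss is at most $Te^{1-T}\le1$.

Given a prior, draw $\theta$ from it, and then draw independent labels $F(i)\sim p(\cdot\mid\theta\cdot u_i)$ for all $i\in\mathcal I$. The marginal likelihood of $Z_\ell$ is $\Pr(F|_\ell=\sigma_\ell)$. By (11), its average over $\ell$ is at most $6\cdot2^{-T}$. For some $\ell$, the regret is therefore at least $T\ln2-\ln6-1\ge T\ln2-3$.

**Part (a).** Call a point $i$ *active* in round $t$ if $|u_i\cdot x_t|>\varepsilon$. If $j$ points are active, the Gram matrix of their vectors has norm at most $1+j\varepsilon^2/2$. Thus $j\varepsilon^2\le1+j\varepsilon^2/2$, and $j\le2T^6$. List the points in order of first activation, breaking ties in a fixed way. The list never has more than $L=2T^7$ entries.

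Define one expert for each $(j_1,j_2,\sigma)\in\{1,\dots,L+1\}^2\times\{\pm1\}$. After updating the list with $x_t$, the expert reports:

- $0$, if the list has fewer than $j_1$ entries;
- otherwise $T\sigma\,u_i\cdot x_t$, where $i$ is entry $j_1$, if the list has fewer than $j_2$ entries;
- otherwise $\theta_\ell\cdot x_t$, where $\ell$ is the unique line through entries $j_1$ and $j_2$, or $0$ if there is no unique such line.

Fix a line $\ell$ and the covariates. Let $j_1,j_2$ be the positions of the first two listed points of $\ell$, using $L+1$ for a missing point. Let $\sigma$ be the value of $\sigma_\ell$ at the first of them, if there is one. This expert omits only inactive points of $\ell$. Its error in predicting $\theta_\ell\cdot x_t$ is therefore at most $T^2\varepsilon=1/T$ in every round.

Let $e_t$ be $\sqrt c$ times an expert's report, and let the expert predict the rescaled Gaussian label by $\mathcal N(e_t,1+1/T)$. For the expert just chosen, $|z_t-e_t|\le1/T$, so
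$$\sup_b\ln\frac{\phi(b-z_t)}{\mathcal N(b\mid e_t,1+1/T)}=\frac12\ln\Big(1+\frac1T\Big)+\frac T2(z_t-e_t)^2\le\frac1T.$$
The uniform mixture of the experts thus has Gaussian regret at most $1+\ln\big(2(L+1)^2\big)\le14\ln T+4$ on $\Theta_0$. Theorem 2.3(b) completes the proof. ∎
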